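# Cone size and the complexity of local bilevel optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic bilevel problems are considered in which the upper objective is convex and possibly nondifferentiable, and the follower minimizes a convex quadratic function under linear, second-order cone and semidefinite inequalities. The task is to come within distance $\eta$ of an $\eta$-approximate B-stationary point of some problem whose data are within $\eta$ of the given ones. Its cost is shown to be governed by the size $k$ of the largest cone. Given a uniform Slater condition, a compact convex upper-level set and a feasible start, $(NL/\eta)^{O(k)}$ convex programs suffice, where $N$ is the dimension of the constraints and $L$ bounds the data and the Slater constants. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(k)$, even with one nonpolyhedral cone and strongly convex quadratic objectives at both levels. With two second-order cones of unrestricted size, the task is NP-hard for an absolute constant $\eta$ and data of bounded norm. The hard instances fill whole balls, so the hardness extends to finding local minimizers of randomly perturbed problems. Unless NP = coNP, no reformulation with efficiently verifiable solutions accomplishes the task on all of them.

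**Keywords** Bilevel optimization · Conic optimization · Local solutions · Computational complexity

**Mathematics Subject Classification** 90C26 · 90C33 · 90C60

## 1 Introduction

In a *bilevel optimization problem*, a leader chooses $x$, a follower answers with a solution $y$ of a problem that depends on $x$, and the leader pays $F(x,y)$. Most methods aim at a local solution and work on a one-level reformulation. For a convex follower, the usual choice is the *KKT reformulation*. Dempe and Dutta [9] identified its weakness: to obtain a local solution of the bilevel problem, one needs a local solution of the reformulation for *every* lower-level multiplier.

Helou, Santos and Simões [14] responded with an approximate reformulation that has no multipliers. They considered smooth convex followers with a unique response and a constraint qualification. They proved that limits of local minimizers of their approximations are local solutions, provided that the radius of local optimality stays bounded away from zero. Their work leaves open what it costs to preserve locality. Having to account for all multipliers could be a defect of one formulation, or an obstacle that every formulation inherits.

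We settle this question for followers with a convex quadratic objective and linear, second-order cone and semidefinite constraints. The goal is an *$\eta$-solution*: a point near an approximately B-stationary point of a nearby bilevel problem. This is a first-order notion. It refers to all feasible directions of that bilevel problem and involves no reformulation.

The first contribution is an algorithm that finds an $\eta$-solution with $(NL/\eta)^{O(k)}$ convex programs, under Slater and compactness assumptions and from a feasible start (Theorem 1). Neither the response nor the multipliers need be unique. The bound is polynomial for any number of cones of bounded size. An example, with $k=3$, is learning the weights of isotropic total variation denoising, a problem of the type studied in [18].

The second contribution is a matching lower bound (Theorem 2 and Corollary 1). Under the Exponential Time Hypothesis (ETH), the exponent must grow linearly with $k$. For unrestricted $k$, the task is NP-hard even when $\eta$, the norms of the data and the strong convexity moduli of both levels are absolute constants. The hardness survives every small perturbation of the objectives and of the follower's constraint data.

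The last contribution concerns reformulations. Unless NP = coNP, no efficiently checkable condition can always be met and be met only by $\eta$-solutions. Unless the polynomial hierarchy collapses, this remains so if the condition need only work for most perturbations of each instance (Corollary 2).

Hardness of local optimization is known for quadratic programs [1,21], for linear bilevel programs [22,25,27], and for testing stationarity of piecewise affine functions [26]. These results concern exact data, and Theorem 1 shows that linear bilevel programs become tractable under our tolerances. In smooth nonlinear programming, the degenerate cases disappear under generic perturbation [24]. To our knowledge, hardness of local bilevel optimization on balls of data has not been shown before. The lower bound of Kornowski and Shamir [17] also allows constant errors in distance and slope, but it concerns black-box Lipschitz functions.

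On the algorithmic side, polynomial bounds are available for approximate KKT points of reformulations [2,19], for Goldstein stationarity under linear lower-level constraints [16], and for second-order points when the reduced objective is smooth [4]. Optimality conditions with nonunique multipliers and with conic complementarity are developed in [13] and [10], respectively.

Several ingredients are borrowed. Reading a penalty residual as a change of data is in the spirit of Everett [12], and the last step of Theorem 1 is Ekeland's argument [11]. Our reductions start from the hardness of norm maximization over polytopes [5]. The encoding of cliques by points on circles is adapted from Knauer, König and Werner [15].

**ROADMAP** Section 2 fixes the problem class and the notion of solution. Section 3 presents the algorithm and proves the upper bound. Section 4 builds the hard instances and draws the consequences for reformulations. Section 5 closes the paper.

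**NOTATION** We write $\|\cdot\|$ for the Euclidean norm (Frobenius, for matrix variables) and for the induced norm of linear maps. The adjoint of $B$ is $B^T$. For an index set $S$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere.

## 2 Preliminaries

With $z=(x,y)$, the problem of interest is

$$
\begin{aligned}
\min_{z\in Z}\ & F(z)\\
\text{s.t. } & y\in\arg\min_{y'}\Big\{\tfrac12\langle Qy',y'\rangle+\langle Px+d,y'\rangle:\ Ax+By'+b\in K\Big\}.
\end{aligned}
\tag{P}
$$

Here $Q$ is symmetric positive semidefinite, and $K$ is a product of *blocks* in a Euclidean space $\mathbb E$ of dimension $N$. A block of *size* $j$ is either the cone of positive semidefinite $j\times j$ matrices or, for $j\ge3$, the Lorentz cone $\{(t,u)\in\mathbb R\times\mathbb R^{j-1}:\|u\|\le t\}$. Linear inequalities are blocks of size one. We denote the largest size by $k$. The cone $K$ is self-dual.

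Put $G=[A\ B]$ and $H=[P\ Q]$. We assume the following for some $L\ge2$.

- **(A1)** The set $Z$ is compact and convex, $\|z\|\le L$ on $Z$, and $F$ is convex and $L$-Lipschitz on $Z$. The norms of $G,H,b,d$ are at most $L$.
- **(A2)** For each $(x,y)\in Z$ there is $\hat y$ with $\|\hat y\|\le L$ such that $K$ contains the ball of radius $1/L$ centered at $Ax+B\hat y+b$.

By (A2), a point $z\in Z$ is feasible if and only if it has a *multiplier* $\lambda$, that is,

$$
Gz+b\in K,\qquad \lambda\in K,\qquad \langle Gz+b,\lambda\rangle=0,\qquad B^T\lambda=Hz+d. \tag{1}
$$

**Definition 1** A feasible point $\bar z$ is *$\eta$-stationary* if $F(z)\ge F(\bar z)-\eta\|z-\bar z\|-o(\|z-\bar z\|)$ as $z\to\bar z$ through feasible points.

An instance is *$\eta$-close* to (P) if it has the same $K$ and $Z$, each of $A,B,P,Q,b,d$ differs by at most $\eta$ in norm, $Q$ remains symmetric positive semidefinite, and $F$ differs by an $\eta$-Lipschitz function.

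An *$\eta$-solution* of (P) is a point within distance $\eta$ of an $\eta$-stationary point of some $\eta$-close instance.

For $\eta=0$, stationarity is the usual B-stationarity. Every local minimizer of every $\eta$-close instance is an $\eta$-solution. Hence lower bounds for $\eta$-solutions also hold for local minimizers.

We recall the facial structure of $K$. An *atom* is a unit vector on an extreme ray. In a semidefinite block, atoms have the form $uu^T$ with $\|u\|=1$. A face consists of the matrices with range in a subspace $U$, and its *rank* is $\dim U$. In a Lorentz block, atoms have the form $(1,u)/\sqrt2$ with $\|u\|=1$. The faces are the origin, the extreme rays and the whole block, with ranks 0, 1 and 2.

Faces of $K$ are products of faces of blocks, and ranks add. Every $s$ in a face $\mathcal F$ has a spectral decomposition

$$
s=\sum_{i=1}^{\operatorname{rk}\mathcal F}\sigma_iv_i,\qquad \sigma_i\ge0, \tag{2}
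$$

with orthonormal atoms $v_i\in\mathcal F$. In a Lorentz block, the two eigenvalues of $(t,u)$ are $(t\pm\|u\|)/\sqrt2$. We write $\mathcal F^\triangle=K\cap\mathcal F^\perp$, and $\mathcal F\vee v$ for the smallest face containing $\mathcal F$ and $v$.

A skew-symmetric matrix $\Omega$ acts on a semidefinite block by $S\mapsto e^{\Omega}Se^{-\Omega}$, and on a Lorentz block by $(t,u)\mapsto(t,e^\Omega u)$. Choose one $\Omega$ per block and collect their entries above the diagonal in a vector $\theta$, which has at most $N^2$ components. The resulting isometry $R(\theta)$ of $\mathbb E$ preserves $K$. It equals $e^{O(\theta)}$, where $O(\theta)$ is skew-adjoint, linear in $\theta$, and of norm at most $2\max\|\Omega\|\le2\|\theta\|_1$.

## 3 A face search algorithm and its analysis

Fix $\eta\in(0,1/(2L)]$ and set

$$
\Lambda=8L^4,\quad \tau=\frac{\eta^2}{6L^2},\quad \Gamma=\frac{30L^2\Lambda^2}{\tau},\quad \varepsilon=\frac{\eta}{1+L},\quad \zeta=\frac{\varepsilon}{48N^4\Gamma},\quad \delta=\zeta^9 .
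$$

For $w=(z,s,\lambda)$, define

$$
\Psi(w)=F(z)+\frac{\|Gz+b-s\|^2+\|Hz+d-B^T\lambda\|^2}{2\tau}.
$$

To each face $\mathcal F$ of $K$ we attach the convex program

$$
\varphi(\mathcal F)=\min\{\Psi(z,s,\lambda):\ z\in Z,\ s\in\mathcal F,\ \lambda\in\mathcal F^\triangle,\ \|\lambda\|\le\Lambda\}. \tag{3}
$$

A *$\delta$-minimizer* for $\mathcal F$ is a feasible point of (3) with value at most $\varphi(\mathcal F)+\delta$. The union of all these feasible sets is

$$
\mathcal W=\{(z,s,\lambda)\in Z\times K\times K:\ \langle s,\lambda\rangle=0,\ \|\lambda\|\le\Lambda\}.
$$

The algorithm moves only the face of the primal slack. The multiplier is optimized anew in each convex program, so it is free to jump.

---

**Algorithm 1:** Face search

**Step 0.** Given a feasible point $z^0$ of (P), let $\mathcal F$ be the smallest face containing $Gz^0+b$. Compute a $\delta$-minimizer $w=(z,s,\lambda)$ for $\mathcal F$.

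**Step 1.** Form the following trial faces.

- *Reductions:* the faces generated by all but one of the atoms in (2).
- *Rotations:* the faces $R(\pm\zeta^4e_i)\mathcal F$, for each coordinate vector $e_i$.
- *Enlargements:* the faces $\mathcal F\vee v$, for $v$ in a $\delta$-net of the atoms of $\mathcal F^\triangle$.

**Step 2.** Compute a $\delta$-minimizer $w_{\mathcal G}$ for each trial face $\mathcal G$.

**Step 3.** If some $\mathcal G$ satisfies $\Psi(w_{\mathcal G})+\zeta^2\operatorname{rk}\mathcal G\le\Psi(w)+\zeta^2\operatorname{rk}\mathcal F-\delta$, replace $(\mathcal F,w)$ by $(\mathcal G,w_{\mathcal G})$ and return to Step 1. Otherwise, output $z$.

---

The net is built block by block. In a semidefinite block, $u$ runs over a set within angle $\delta$ of every unit vector of $U^\perp$. In a Lorentz block where $\mathcal F$ has rank zero, the same is done on the whole unit sphere. In a Lorentz block where $\mathcal F$ has rank one, there is only one atom to try. Normalizing a grid gives $(O(k/\delta))^k$ atoms per block.

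We begin with two estimates that explain the choice of $\Lambda$ and $\Gamma$.

**Lemma 1** *Suppose that $b$ and $d$ are changed by at most $\eta$. Then every feasible point of the resulting problem has a multiplier of norm at most $\Lambda$.*

**Proof** Let $s$ and $g$ be the slack and the follower's gradient at a feasible point $(x,y)$, and let $\hat s$ be the slack at $(x,\hat y)$. The ball of radius $1/(2L)$ around $\hat s$ lies in $K$. Hence a multiplier $\lambda$ exists, and

$$
\frac{\|\lambda\|}{2L}\le\langle\lambda,\hat s\rangle=\langle\lambda,\hat s-s\rangle=\langle g,\hat y-y\rangle\le 2L^2\cdot2L.\qquad\square
$$

**Lemma 2** *Let $z\in Z$, $\|a\|\le\Lambda-1$, $\|v\|\le1$ and $\|\lambda\|\le\Lambda$. Let $O$ be skew-adjoint with $\|O\|\le2$. Then the first two derivatives of $t\mapsto\Psi(z,e^{tO}(a+tv),e^{tO}\lambda)$ are bounded by $\Gamma$ in absolute value on $[0,1]$.*

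**Proof** The function equals $F(z)+\|r(t)\|^2/(2\tau)$, where $r$ is the pair of residuals in $\Psi$. Since $e^{tO}$ is an isometry, $\|r\|\le2L\Lambda$, $\|r'\|\le4L\Lambda$ and $\|r''\|\le7L\Lambda$. The two derivatives are therefore bounded by $8L^2\Lambda^2/\tau$ and $(16+14)L^2\Lambda^2/\tau$. $\square$

The next lemma decomposes any small change of the slack into a motion within the face, a rotation and some enlargements.

**Lemma 3** *Let $s\in\mathcal F$ have all eigenvalues in (2) at least $\rho>0$. Let $s'\in K$ satisfy $\|s'-s\|\le r\le\rho/4$. Then*

$$
s'=R(\theta)\Big(a+\sum_it_iv_i\Big),
$$

*where $\|\theta\|_1\le3N^2r/\rho$, the point $a$ lies in the relative interior of $\mathcal F$, the $v_i$ are orthonormal atoms of $\mathcal F^\triangle$, and $0<t_i\le r$.*

**Proof** It suffices to treat one block and to find its $\Omega$ with $\|\Omega\|\le3r/\rho$.

In a semidefinite block, Weyl's inequality shows that $s'$ has $\dim U$ eigenvalues at least $3\rho/4$, while the others are at most $r$. Let $U'$ be spanned by the eigenvectors of the first group. A unit vector $u\in U^\perp$ satisfies $\|s'u\|\le r$, so its projection on $U'$ has norm at most $4r/(3\rho)$. The principal angles between $U$ and $U'$ are thus at most $3r/\rho$. Rotating by these angles in the principal planes, as in [8], gives $e^\Omega U=U'$. The spectral decomposition of $e^{-\Omega}s'e^{\Omega}$ has the required form.

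In a Lorentz block, both eigenvalues are 1-Lipschitz. If the rank is 0 or 2, take $\Omega=0$. If it is 1, then $s=(\|u\|,u)$ with $\|u\|\ge\rho/\sqrt2$. The vector part of $s'$ makes an angle at most $3r/\rho$ with $u$, and we take the planar rotation through this angle. After undoing it, $s'$ has the same two atoms as $s$, with one eigenvalue at least $\rho-r$ and the other at most $r$. $\square$

We now turn to the iterates.

**Lemma 4** *Algorithm 1 stops after at most $3L^2/\delta$ replacements. At termination:*

i) *$\Psi(w)\le F(z^0)+\eta$, and both residuals have norm at most $\eta$ at every $w'\in\mathcal W$ with $\Psi(w')\le\Psi(w)$;*

ii) *with $m=\Psi(w)-2\delta$, we have $\varphi(\mathcal G)\ge m-\zeta^2(\operatorname{rk}\mathcal G-\operatorname{rk}\mathcal F)$ for $\mathcal G=\mathcal F$ and for every trial face $\mathcal G$;*

iii) *all eigenvalues of $s$ in (2) are at least $\zeta^3$.*

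**Proof** By Lemma 1, the initial face satisfies $\varphi(\mathcal F)\le F(z^0)$. The quantity $\Psi(w)+\zeta^2\operatorname{rk}\mathcal F$ therefore starts at no more than

$$
F(z^0)+\delta+\zeta^2N\le F(z^0)+\eta\le\min_ZF+3L^2.
$$

It decreases by at least $\delta$ at each replacement and never falls below $\min_ZF$. This bounds the number of replacements. It also gives i), because $2\tau\cdot3L^2=\eta^2$.

Item ii) follows from the failure of the test in Step 3 and the accuracy of the computed minimizers.

For iii), note that $\|s\|\le L^2+L+\eta$ by i). Suppose that $\sigma_i<\zeta^3$, and let $\mathcal G$ be the reduction that omits $v_i$. The point $(z,s-\sigma_iv_i,\lambda)$ is feasible for $\mathcal G$. Lemma 2 gives $\varphi(\mathcal G)\le\Psi(w)+\Gamma\zeta^3<m+\zeta^2$, which contradicts ii). $\square$

The following estimate is the core of the analysis. Each trial face changes a single block. The estimate covers simultaneous changes in all blocks, together with arbitrary jumps of the multiplier.

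**Proposition 1** *At termination, every $w'=(z',s',\lambda')\in\mathcal W$ with $\|s'-s\|\le\zeta^8$ satisfies $\Psi(w')\ge\Psi(w)-\varepsilon\zeta^8/2$.*

**Proof** Apply Lemma 3 with $\rho=\zeta^3$ and $r=\zeta^8$. We obtain $s'=R(\bar\theta)(a+\sum_i\bar t_iv_i)$ with

$$
\|\bar t\|_1\le N\zeta^8,\qquad\|\bar\theta\|_1\le3N^2\zeta^5,\qquad\|a\|\le\|s'\|\le2L^2 .
$$

Put $\lambda''=R(\bar\theta)^{-1}\lambda'$. This vector lies in $K$ and is orthogonal to $a+\sum_i\bar t_iv_i$, hence to $a$ and to each $v_i$. Since $a$ is in the relative interior of $\mathcal F$, we have $\lambda''\in\mathcal F^\triangle$. Define

$$
\psi(t,\theta)=\Psi\Big(z',\ R(\theta)\big(a+\textstyle\sum_it_iv_i\big),\ R(\theta)\lambda''\Big).
$$

Then $\psi(\bar t,\bar\theta)=\Psi(w')$. Applying Lemma 2 along rays gives

$$
|\psi(\xi)-\psi(0)-\langle\nabla\psi(0),\xi\rangle|\le\Gamma\|\xi\|_1^2\qquad\text{for }\|\xi\|_1\le1. \tag{4}
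$$

The point $(z',a,\lambda'')$ is feasible for $\mathcal F$, so $E:=\psi(0)-m\ge0$.

The point defining $\psi(0,\pm\zeta^4e_i)$ is feasible for a rotation of Step 1, so its value is at least $m$. By (4),

$$
|\partial_{\theta_i}\psi(0)|\le E/\zeta^4+\Gamma\zeta^4. \tag{5}
$$

The point defining $\psi(\zeta e_i,0)$ is feasible for $\mathcal F\vee v_i$. A planar rotation through an angle at most $\delta$ fixes $\mathcal F$ and takes $v_i$ to an atom of the net. It carries this point to a feasible point for an enlargement, and changes $\Psi$ by at most $\Gamma\delta\le\zeta^2$. Hence $\psi(\zeta e_i,0)\ge m-2\zeta^2$. By (4),

$$
\partial_{t_i}\psi(0)\ge-E/\zeta-3\Gamma\zeta. \tag{6}
$$

Since $\bar t\ge0$, relations (4)–(6) yield

$$
\Psi(w')-m\ \ge\ E\,(1-N\zeta^7-3N^2\zeta)-3N\Gamma\zeta^9-3N^2\Gamma\zeta^9-16N^4\Gamma\zeta^{10}.
$$

The coefficient of $E$ is nonnegative. Recalling that $m=\Psi(w)-2\zeta^9$, we conclude that

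$$
\Psi(w')\ge\Psi(w)-24N^4\Gamma\zeta^9=\Psi(w)-\varepsilon\zeta^8/2.\qquad\square
$$

**Theorem 1** *Assume (A1) and (A2), let $z^0$ be feasible for (P), and let $0<\eta\le1/(2L)$. Algorithm 1 solves $(NL/\eta)^{O(k)}$ convex programs of the form (3) and outputs an $\eta$-solution $z$ with $F(z)\le F(z^0)+\eta$. The nearby instance in Definition 1 differs from (P) only in $b$ and $d$.*

**Proof** The count follows from Lemma 4 and the size of the nets, since $1/\delta$ is polynomial in $NL/\eta$. The bound on $F(z)$ follows from Lemma 4 i).

Let $\bar w=(\bar z,\bar s,\bar\lambda)$ minimize $\Psi(w')+\varepsilon\|(z',s')-(z,s)\|$ over the compact set

$$
\{w'\in\mathcal W:\ \|(z',s')-(z,s)\|\le\zeta^8\}.
$$

Comparing with $w$ and using Proposition 1, we get $\Psi(\bar w)\le\Psi(w)$ and $\|(\bar z,\bar s)-(z,s)\|\le\zeta^8/2$.

Define $\bar b=\bar s-G\bar z$ and $\bar d=B^T\bar\lambda-H\bar z$. By Lemma 4 i), these vectors are within $\eta$ of $b$ and $d$. By (1), the point $\bar z$ is feasible for the instance with data $\bar b,\bar d$.

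Let $z'$ be feasible for that instance and sufficiently close to $\bar z$. Let $\lambda'$ be a multiplier given by Lemma 1. Then $(z',Gz'+\bar b,\lambda')$ belongs to the compact set above and has the same residuals as $\bar w$. The minimality of $\bar w$ gives

$$
F(z')-F(\bar z)\ge-\varepsilon\|(z'-\bar z,\,G(z'-\bar z))\|\ge-\eta\|z'-\bar z\|.
$$

Thus $\bar z$ is $\eta$-stationary for that instance, and $\|z-\bar z\|\le\eta$. $\square$

**Accuracy and large blocks.** The convex programs are needed only to the inverse polynomial accuracy $\delta$. Spectral decompositions and rotations are counted as exact operations. A Lorentz block needs a net only when the current face has rank zero in it. By the residual bound in the proof of Lemma 4, this never happens if the first slack coordinate of the block exceeds $\eta$ throughout $Z$. Such blocks, which include ellipsoidal constraints of any dimension, may be left out when computing $k$.

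## 4 Hard instances

The only expensive part of Algorithm 1 is the search for an atom that is orthogonal to *some* multiplier. This amounts to asking whether the multiplier set reaches the boundary of a block. We show that this question can encode hard problems in a way that no small perturbation destroys.

### 4.1 A stable construction

Let $K=K_1\times K_2\times\mathbb R^q_+$, where $K_1$ is one block and $K_2$ is a product of blocks. Let $\mathbf e$ be $(2,0)$ if $K_1$ is a Lorentz cone, and the identity matrix otherwise. Then $\langle\mathbf e,v\rangle\ge\|v\|$ for $v\in K_1$.

Consider an affine map $\ell(\mu)=(\ell_1(\mu),\ell_2(\mu))=d+M\mu$ from $\mathbb R^q$ to the space of $K_1\times K_2$. Put $By=(y,-M^Ty)$, so that

$$
B^T\lambda-d=(\lambda_1,\lambda_2)-\ell(\lambda_3). \tag{7}
$$

Fix $C\ge10$. A point is *deep* in a cone if the cone contains the closed ball of radius $1/C$ around it.

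**Definition 2** A *gadget* consists of such a map $\ell$ and a vector $p=(p_1,p_2,p_3)\in K$ with $(p_1,p_2)=\ell(p_3)$ and $p_2$ deep. We require the norms of $B,d,p,\mathbf e$ to be at most $C$, and

$$
\|\lambda\|\le C\|B^T\lambda\|\qquad\text{for all }\lambda\in K. \tag{8}
$$

The gadget is *negative* if $\ell_1(\mu)$ is deep whenever $\mu\ge0$ and $\operatorname{dist}(\ell_2(\mu),K_2)\le1/C$.

It is *positive* if, for every index set $S$ with $\|(p_3)_S\|<1/C$, there are $\mu^0,\mu^1\ge0$ of norm at most $C$ and vanishing on $S$ such that $\ell_2(\mu^0)$, $\ell_2(\mu^1)$ and $\ell_1(\mu^0)$ are deep, while $\operatorname{dist}(\ell_1(\mu^1),K_1)\ge1/C$.

Set $\alpha=C^{-8}$, $\eta=C^{-20}$ and $c=(-\mathbf e,p_2,p_3)$. The gadget defines the problem

$$
\begin{aligned}
\min_{\|x\|\le1,\ \|y\|\le C^6}\ & F(x,y)=\langle c,x+By\rangle+\tfrac12\|x\|^2+\tfrac\alpha2\|y\|^2\\
\text{s.t. }\quad & y\in\arg\min_{y'}\big\{\langle d,y'\rangle+\tfrac\alpha2\|y'\|^2:\ x+By'\in K\big\}.
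\end{aligned}
\tag{P-hard}
$$

For the rest of this subsection, fix any instance that is $\eta$-close to (P-hard), and mark its data with primes. Thus $A',P',Q',b'$ are within $\eta$ of $I,0,\alpha I,0$. At a point $z$, we write $s=G'z+b'$ and $g=H'z+d'$. The symbol $F$ still denotes the unperturbed objective.

**Lemma 5** *For $\|x\|\le1$, the follower's problem satisfies Slater's condition and has a unique solution $y$. This solution and each of its multipliers satisfy*

$$
\|y\|\le7C^5,\qquad\|g-d-\alpha y\|\le C^6\eta,\qquad\|g-d\|\le C^{-2},
$$

$$
\|\lambda\|\le3C^2,\qquad\|(\lambda_1,\lambda_2)-\ell(\lambda_3)\|<1/C .
$$

**Proof** By (8), $\|\lambda\|\le2C\|B'^T\lambda\|$ on $K$. It follows that

$$
\text{for every }v\in\mathbb E\text{ there is }y_0\text{ with }\|y_0\|\le2C\|v\|\text{ and }v+B'y_0\in K. \tag{9}
$$

Otherwise, strict separation would give $\lambda\in K$ with $\langle\lambda,v\rangle+2C\|v\|\|B'^T\lambda\|<0$, which is impossible.

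Subtracting an interior point of $K$ from $A'x+b'$ and applying (9) gives Slater's condition. Existence and uniqueness of $y$ follow from $Q'\succeq(\alpha/2)I$.

Taking $v=A'x+b'$ in (9) gives a feasible point of norm at most $4C$. The follower's optimal value is therefore at most $5C^2$. Since $\langle p,s\rangle\ge0$, we also have $\langle d,y\rangle=\langle p,By\rangle\ge-2C-C\eta\|y\|$. Hence

$$
\tfrac\alpha4\|y\|^2\le5C^2+2C+(C+2)\eta\|y\|,
$$

which forces $\|y\|\le7C^5$. Next, $\|g-d-\alpha y\|\le\eta(\|y\|+2)$, and this gives both bounds on $g$. Finally, $\|\lambda\|\le2C\|g\|\le3C^2$, and so $\|B^T\lambda-d\|\le C^{-2}+3C^2\eta<1/C$. We conclude by (7). $\square$

In particular, the upper-level bound on $y$ is never active. Since the multipliers are bounded, (1) shows that the feasible set is compact, so local minimizers exist.

The next lemma converts a motion of the slack into a tangent direction of the bilevel problem.

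**Lemma 6** *Let $z$ be $\eta$-stationary, and let $\lambda$ be any of its multipliers. Let $\Delta=(\Delta_x,\Delta_y)$ satisfy $\|x+t\Delta_x\|\le1$ and $s+tG'\Delta\in K\cap\lambda^\perp$ for all small $t>0$. Write the response to $x+t\Delta_x$ as $y+t\Delta_y+tr_t$. Then $r_t$ has a limit point $r$ as $t\downarrow0$, and $D=\Delta+(0,r)$ satisfies*

$$
\|r\|\le\frac2\alpha\|H'\Delta\|,\qquad\langle g,r\rangle=0,\qquad\langle\nabla F(z),D\rangle\ge-2\eta\|D\|. \tag{10}
$$

**Proof** The new slack $s+tG'\Delta+tB'r_t$ lies in $K$. Pairing it with $\lambda$ gives $\langle g,r_t\rangle\ge0$. The point $y+t\Delta_y$ is feasible for the follower at $x+t\Delta_x$, so the optimality of the response gives $\langle g+tH'\Delta+tQ'r_t,r_t\rangle\le0$. Together,

$$
0\le\langle g,r_t\rangle\le t\big(\|H'\Delta\|\|r_t\|-\tfrac\alpha2\|r_t\|^2\big).
$$

This bounds $r_t$ and proves the first two claims. The third follows from $\eta$-stationarity, because $F'-F$ is $\eta$-Lipschitz. $\square$

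**Proposition 2** *Let $z=(x,y)$ be an $\eta$-stationary point of an instance that is $\eta$-close to (P-hard). If the gadget is negative, then $\|x\|\le C^{-3}$. If it is positive, then $\|x\|>1/(2C)$.*

**Proof** *Negative gadget.* By Lemma 5, every multiplier at every feasible point has $\lambda_1$ in the interior of $K_1$. Hence the first block of the slack vanishes on the whole feasible set.

Let $x_0=-A'^{-1}b'$, so that $\|x_0\|\le2\eta$, and take $\Delta=(x_0-x,-y)$. Then $G'\Delta=-s$, and Lemma 6 applies. It gives $\|r\|\le3C^6$ and $\|D\|\le4C^6$. Since the first slack block stays zero, $(B'r)_1=0$. We have

$$
\langle\nabla F(z),D\rangle=-\langle c,x+By-x_0\rangle+\langle x,x_0-x\rangle-\alpha\|y\|^2+\langle d+\alpha y,r\rangle+\langle c-p,Br\rangle .
$$

The vector $x+By-x_0$ is within $C^6\eta$ of $s$, and $\langle c,s\rangle=\langle p,s\rangle\ge0$. So the first term is at most $2C^7\eta$. The second is at most $2\eta-\|x\|^2$, and the third is nonpositive. The fourth is at most $3C^{12}\eta$, by Lemma 5 and $\langle g,r\rangle=0$. The fifth is at most $6C^7\eta$, because $c-p$ is supported on the first block.

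Inequality (10) now yields $\|x\|^2\le5C^{12}\eta\le C^{-6}$.

*Positive gadget.* Suppose that $\|x\|\le1/(2C)$. We claim that there are a multiplier $\lambda$ and a unit vector $h$ such that

$$
s+th\in K\cap\lambda^\perp\ \text{ for small }t>0,\qquad\langle c,h\rangle\le-1/C .
$$

Let $S$ be the support of $s_3$. In the following three cases any multiplier will do.

i) If $s_1\ne0$, take $h$ along $(s_1,0,0)$.

ii) If $s_2\ne0$, take $h$ along $(0,-s_2,0)$. Here $\langle p_2,s_2\rangle\ge\|s_2\|/C$, since $p_2$ is deep.

iii) If $\|(p_3)_S\|\ge1/C$, take $h$ along $(0,0,-(p_3)_S)$.

In the remaining case, $s_1=0$, $s_2=0$, and Definition 2 supplies $\mu^0$ and $\mu^1$. For $\mu$ on the segment between them, solve $B'^T(\lambda_1,\lambda_2,\mu)=g$ for $(\lambda_1,\lambda_2)$. The matrix of this system is within $\eta$ of the identity. The solution is affine in $\mu$, and (7) and Lemma 5 give

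$$
\|(\lambda_1,\lambda_2)-\ell(\mu)\|\le2(C^{-2}+2C^2\eta)<1/C .
$$

Thus $\lambda_2\in K_2$ along the whole segment, while $\lambda_1$ starts in $K_1$ and ends outside it. Choose $\mu$ for which $\lambda_1$ is on the boundary of $K_1$. Then $\lambda=(\lambda_1,\lambda_2,\mu)$ is a multiplier, and there is a unit vector $v\in K_1\cap\lambda_1^\perp$. The choice $h=(v,0,0)$ proves the claim.

Apply Lemma 6 with $\Delta=(A'^{-1}h,0)$. Here $\|\Delta_x-h\|\le2\eta$ and $\|H'\Delta\|=\|P'\Delta_x\|\le2\eta$. Hence $\|r\|\le4C^8\eta$ and $\|D\|\le2$. Therefore

$$
\langle\nabla F(z),D\rangle=\langle c+x,\Delta_x\rangle+\langle B^Tc+\alpha y,r\rangle\le-\frac1{2C}+6C\eta+12C^{10}\eta<-4\eta,
$$

which contradicts (10). $\square$

### 4.2 Two families of gadgets

We use two elementary facts about a Lorentz cone. The point $(\kappa,u)$ is deep when $\kappa-\|u\|\ge\sqrt2/C$, and its distance to the cone is always at least $(\|u\|-\kappa)/\sqrt2$.

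**Lemma 7** *Given a graph on $n$ vertices and an integer $2\le h\le n$, one can construct in polynomial time a gadget that is positive if the graph has a clique of size $h$, and negative otherwise. The cone $K_2$ is an orthant. The block $K_1$ has size $2h+1$ and may be chosen Lorentz or semidefinite. The constant $C$ is a fixed polynomial in $n$.*

**Proof** The rational unit vectors $v_i=(n^2-i^2,\,2ni)/(n^2+i^2)$, $1\le i\le n$, satisfy $\langle v_i,v_j\rangle\le1-\vartheta$ for $i\ne j$, where $\vartheta=1/(2n^2)$. For $\mu\in\mathbb R^{h\times n}$, define $u(\mu)=(u_1,\dots,u_h)$ by $u_a=\sum_i\mu_{ai}v_i$.

Put $\gamma=1/(20n^3)$, and let $\kappa$ be a multiple of $\gamma/4$ in $[\sqrt h-\gamma/2,\sqrt h-\gamma/4]$. Set $\ell_1(\mu)=(\kappa,u(\mu))$. The components of $\ell_2(\mu)$ are

$$
1+\tfrac1C-\sum_i\mu_{ai}\quad(1\le a\le h)
\qquad\text{and}\qquad
\tfrac32-\mu_{ai}-\mu_{a'j},
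$$

the latter for all $a<a'$ and all $i,j$ that are equal or nonadjacent. Let every entry of $p_3$ be $1/(2n)$.

Take $C$ to be a sufficiently large polynomial in $n$. Then $p$ is interior to $K$, $p_2$ is deep, and the norm bounds hold. To check (8), let $\lambda\in K$ and $\xi=B^T\lambda$. The first coordinates of $\lambda_1$ and $\xi_1$ agree, so $\|\lambda_1\|\le\sqrt2\|\xi\|$. Also, $\xi_2=\lambda_2+J\lambda_3$, where $J$ is a 0–1 matrix without zero columns. By nonnegativity, $\|\lambda_2\|\le\|\xi\|$ and $\|\lambda_3\|\le\|\xi\|$.

Suppose that $i_1,\dots,i_h$ form a clique. Since $C\ge2n$, only $S=\emptyset$ has to be considered. Take $\mu^0=0$, and let $\mu^1$ have ones in the positions $(a,i_a)$ and zeros elsewhere. At both points, all components of $\ell_2$ are at least $1/C$. Moreover, $u(\mu^0)=0$ and $\|u(\mu^1)\|=\sqrt h\ge\kappa+\gamma/4$. The gadget is positive.

Suppose that there is no such clique, and let $\mu\ge0$ satisfy $\operatorname{dist}(\ell_2(\mu),K_2)\le1/C$. The row sums $T_a$ of $\mu$ are at most $1+2/C$. If every row had an entry above $4/5$, the constraints on pairs would make the corresponding vertices a clique. So some row $a$ has all entries at most $4/5$. For this row,

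$$
\|u_a\|^2\le(1-\vartheta)T_a^2+\vartheta\sum_i\mu_{ai}^2\le(1-\vartheta/5)(1+2/C)^2 .
$$

It follows that $\|u(\mu)\|\le(1+2/C)\sqrt{h-\vartheta/5}\le(1+2/C)(\sqrt h-\gamma)\le\kappa-\gamma/4$. The gadget is negative.

For a semidefinite block, replace $(\kappa,u)$ by $\begin{pmatrix}\kappa&u^T\\u&\kappa I\end{pmatrix}$, whose least eigenvalue is $\kappa-\|u\|$. In (8), use $\|\lambda_1\|\le\operatorname{tr}\lambda_1=\operatorname{tr}\xi_1$. The rest is unchanged. $\square$

To make $C$ an absolute constant, we use the inapproximability of Max-Cut in bounded degree [3], in the following form. There are a rational $\gamma>0$ and a polynomial-time map from Boolean formulas to pairs consisting of a number $T$ and a graph of maximum degree three, on $n$ vertices, say. If the formula is satisfiable, some cut has at least $T$ edges. Otherwise, every cut has at most $T-2\gamma n$ edges.

**Lemma 8** *Given a Boolean formula, one can construct in polynomial time a gadget that is positive if the formula is satisfiable, and negative otherwise. Both $K_1$ and $K_2$ are Lorentz cones, and $C$ is an absolute constant.*

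**Proof** We may assume that $2\gamma n\le T\le3n/2$. After taking $n$ disjoint copies of the graph and scaling $T$, we may also assume that $n$ is a square.

Let $W$ be the oriented edge–vertex incidence matrix, so that $\|W\|\le3$. On the cube $\mathcal Q=[-1,1]^n/\sqrt n$, the maximum of $\|Wv\|^2$ is attained at a vertex and equals $4/n$ times the maximum cut. Put $\beta=2\sqrt{T/n}$. The maximum of $\|Wv\|$ on $\mathcal Q$ is at least $\beta$ in the satisfiable case, and at most $\beta-\gamma$ otherwise.

Let $\kappa$ be a multiple of $\gamma/4$ in $[\beta-\gamma/2,\beta-\gamma/4]$, and let $\nu=\gamma/24$. For $\mu=(\mu^+,\mu^-)\in\mathbb R^{2n}$, set

$$
\ell_1(\mu)=\big(\kappa,\ W(\mu^+-\mu^-)\big),\qquad\ell_2(\mu)=\big(\nu,\ \mu^++\mu^--\mathbf 1/\sqrt n\big).
$$

Let every entry of $p_3$ be $1/(2\sqrt n)$. Then $p_1=(\kappa,0)$ with $\kappa\ge\gamma/2$, and $p_2=(\nu,0)$. All norms in Definition 2 are bounded by absolute constants.

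For $\lambda\in K$ and $\xi=B^T\lambda$, the first coordinates of $\lambda_1$ and $\lambda_2$ are coordinates of $\xi$. Hence $\|\lambda_1\|,\|\lambda_2\|\le\sqrt2\|\xi\|$, and $\|\lambda_3\|\le\|\lambda_3^++\lambda_3^-\|\le2\|\xi\|$. This gives (8). We take $C$ to be a sufficiently large constant.

In the unsatisfiable case, let $\mu\ge0$ with $\operatorname{dist}(\ell_2(\mu),K_2)\le1/C$. Then $\|\mu^++\mu^--\mathbf 1/\sqrt n\|\le2\nu$. Since $|\mu^+-\mu^-|\le\mu^++\mu^-$ componentwise, the vector $\mu^+-\mu^-$ is within $2\nu$ of $\mathcal Q$. Therefore $\|W(\mu^+-\mu^-)\|\le\beta-\gamma+6\nu\le\kappa-\gamma/4$. The gadget is negative.

In the satisfiable case, let $\mu^*$ consist of the positive and negative parts of a maximizing vertex of $\mathcal Q$. Then $\ell_2(\mu^*)=(\nu,0)$, and the vector part of $\ell_1(\mu^*)$ has norm at least $\kappa+\gamma/4$. Given $S$ with $\|(p_3)_S\|<1/C$, obtain $\mu^0$ from $p_3$ and $\mu^1$ from $\mu^*$ by setting the entries in $S$ to zero. Each vector moves by less than $2/C$. Since $\|M\|\le5$ and the margins do not depend on $C$, the gadget is positive. $\square$

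### 4.3 Lower bounds

**Theorem 2** *There are two polynomial-time reductions to instances of (P), with the following features.*

a) *The first starts from the question whether a graph on $n$ vertices has a clique of size $h$. The follower has linear inequalities and one block of size $2h+1$, which may be chosen Lorentz or semidefinite. The number $C$ is a fixed polynomial in $n$.*

b) *The second starts from satisfiability. The follower has linear inequalities and two Lorentz blocks. The number $C$ is an absolute constant.*

*In both reductions, the two objectives are quadratic and $C^{-8}$-strongly convex, and the norms of the data are polynomially bounded in $C$. Put $\eta=C^{-20}$. In every $\eta$-close instance, the follower satisfies Slater's condition and has a unique response. Every $\eta$-solution $(x,y)$ has $\|x\|>1/(4C)$ if the answer is yes, and $\|x\|<1/(4C)$ if the answer is no.*

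**Proof** Use (P-hard) with the gadgets of Lemmas 7 and 8. The claims follow from Lemma 5 and Proposition 2, since $C^{-3}+\eta<1/(4C)<1/(2C)-\eta$. $\square$

These instances meet the hypotheses of Theorem 1 with $L$ polynomial in $C$ and $N$. The origin is feasible, with multiplier $p$. For (A2), note that $K$ contains a unit ball whose center $o$ has norm at most $\sqrt{2N}$, and apply (9) to $v=x-o$.

Let $\eta_0$ be half of the constant $\eta$ in Theorem 2 b). By a *random perturbation* we mean any randomized polynomial-time procedure that replaces an instance by an $\eta_0$-close one with rational quadratic data. One example adds truncated and rounded Gaussian noise of inverse polynomial size to every coefficient, keeping $Q$ symmetric, as in smoothed analysis [23]. An $\eta_0$-solution of the perturbed instance is an $\eta$-solution of the original one.

**Corollary 1**

i) *Under ETH, there is no computable $f$ for which $\eta$-solutions of the instances in Theorem 2 a) can be found in time $f(k)\,(NL/\eta)^{o(k)}$ times a polynomial in the input length.*

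ii) *Finding an $\eta_0$-solution of the instances in Theorem 2 b) is NP-hard.*

iii) *Fix a random perturbation. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds, for each instance in Theorem 2 b), an $\eta_0$-solution of its perturbation with probability at least $2/3$.*

**Proof** In each case, comparing $\|x\|$ with $1/(4C)$ decides the source problem. In i), the quantities $N$, $L$ and $1/\eta$ are bounded by fixed polynomials in $n$, and $k=2h+1$. We would thus decide the existence of an $h$-clique in time $f(2h+1)\,n^{o(h)}$, which contradicts ETH [7]. $\square$

To cover all reformulations at once, call a *certification scheme* any polynomial-time test that takes an instance, a point $z$ and an auxiliary string, the last two of polynomially bounded length. The scheme is *correct* on an instance if it accepts at least one pair, and every accepted $z$ is an $\eta_0$-solution. For example, the string may be an approximate first- or second-order stationary point of a reformulation that can be evaluated in polynomial time. The test then checks the residuals and recovers $z$. Finding the string may take any amount of time.

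**Corollary 2** *Unless $\mathrm{NP}=\mathrm{coNP}$, no certification scheme is correct on all instances in Theorem 2 b). For any fixed random perturbation, unless the polynomial hierarchy collapses, no scheme is correct with probability at least $2/3$ on the perturbation of each of them.*

**Proof** We follow the standard argument for total search problems [20]. On an instance where the scheme is correct, the formula is unsatisfiable if and only if some accepted pair has $\|x\|<1/(4C)$. In the first case, this places unsatisfiability in NP.

In the second case, a verifier draws the perturbation in public and asks a prover for such a pair. The prover can succeed with probability at least $2/3$ for unsatisfiable formulas, and at most $1/3$ for satisfiable ones. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [6]. $\square$

### 4.4 Discussion

The instances exhibit the loss of locality that motivated [14]. In both families, $p$ is interior to $K$. Multipliers near $p$ force $x+By=0$, and then $F\ge0$. Hence $(0,0,p)$ is always a local minimizer of the KKT reformulation of (P-hard). Whether the origin is close to a local solution of the bilevel problem is decided by distant multipliers, which encode cliques or large cuts.

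Corollary 2 shows that eliminating the multipliers cannot remove this difficulty, unless NP = coNP. There is no conflict with [14, Theorem 3]. That result concerns smooth lower-level constraints, and it assumes local optimality on balls of a fixed radius without claiming that this can be checked efficiently.

## 5 Final remarks

For conic quadratic followers under (A1) and (A2), the cost of accounting for all multipliers is governed by the size of the largest cone. The exponent $O(k)$ is attained by a search over primal faces, and under ETH its order is optimal. For large cones, the difficulty persists under strong convexity, uniqueness of the response, Slater's condition and perturbation of the data.

The lower bounds apply to local minimizers, whereas the upper bound gives a first-order guarantee for a nearby instance. We have not proved a second-order version of Theorem 1, nor a version for general nonlinear followers. The constants were chosen to keep the proofs short, and Algorithm 1 has not been tested numerically.

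## References

1. Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Program. **195**, 783–792 (2022)
2. Alcantara, J.H., Inoue, M., Takeda, A.: Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736 (2026)
3. Berman, P., Karpinski, M.: On some tighter inapproximability results. In: ICALP 1999, LNCS 1644, pp. 200–209. Springer (1999)
4. Bi, J., Li, J., Hong, M., Zhang, S.: On second-order methods for bilevel optimization. arXiv:2606.20534 (2026)
5. Bodlaender, H.L., Gritzmann, P., Klee, V., van Leeuwen, J.: Computational complexity of norm-maximization. Combinatorica **10**, 203–225 (1990)
6. Boppana, R.B., Håstad, J., Zachos, S.: Does co-NP have short interactive proofs? Inf. Process. Lett. **25**, 127–132 (1987)
7. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. **72**, 1346–1367 (2006)
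8. Davis, C., Kahan, W.M.: The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. **7**, 1–46 (1970)
9. Dempe, S., Dutta, J.: Is bilevel programming a special case of a mathematical program with complementarity constraints? Math. Program. **131**, 37–48 (2012)
10. Ding, C., Sun, D., Ye, J.J.: First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. Math. Program. **147**, 539–579 (2014)
11. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
12. Everett, H.: Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. Oper. Res. **11**, 399–417 (1963)
13. Gfrerer, H., Outrata, J.V.: On computation of generalized derivatives of the normal-cone mapping and their applications. Math. Oper. Res. **41**, 1535–1556 (2016)
14. Helou, E.S., Santos, S.A., Simões, L.E.A.: A primal nonsmooth reformulation for bilevel optimization problems. Math. Program., published online (2022)
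15. Knauer, C., König, S., Werner, D.: Fixed-parameter complexity and approximability of norm maximization. Discrete Comput. Geom. **53**, 276–295 (2015)
16. Kornowski, G., Padmanabhan, S., Wang, K., Zhang, Z., Sra, S.: First-order methods for linearly constrained bilevel optimization. In: Advances in Neural Information Processing Systems 37 (2024)
17. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. **23** (2022)
18. Kunisch, K., Pock, T.: A bilevel optimization approach for parameter learning in variational models. SIAM J. Imaging Sci. **6**, 938–983 (2013)
19. Lu, Z., Mei, S.: First-order penalty methods for bilevel optimization. SIAM J. Optim. **34**, 1937–1969 (2024)
20. Megiddo, N., Papadimitriou, C.H.: On total functions, existence theorems and computational complexity. Theor. Comput. Sci. **81**, 317–324 (1991)
21. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
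22. Prokopyev, O.A., Ralphs, T.K.: On the complexity of finding locally optimal solutions in bilevel linear optimization. Preprint (2024)
23. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
24. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
25. Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126 (2025)
26. Tian, L., So, A.M.-C.: Testing approximate stationarity concepts for piecewise affine functions. In: Proceedings of SODA (2025)
27. Vicente, L., Savard, G., Júdice, J.: Descent approaches for quadratic bilevel programming. J. Optim. Theory Appl. **81**, 379–399 (1994)
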